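# 2-hop Influence in Evolving Networks: Tight Bounds under the OMv Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**—The 2-hop+ method of Zhu et al. estimates influence under the independent cascade model by evaluating the first hop in closed form and sampling only the remainder. We ask how far this division of work can be pushed when edges and seeds change over time. Let $m$ bound the numbers of nodes and edges. The 2-hop+ sampler and an estimate of the first hop can both be maintained in polylogarithmic time per update, but the second hop is harder. Under the Online Matrix-Vector (OMv) conjecture, the best time per operation for tracking the 2-hop influence to a fixed relative error is $m^{1/3\pm o(1)}$ on directed networks and $m^{1/4\pm o(1)}$ on symmetric networks. In both cases we determine the whole trade-off between edge updates and seed updates. If the probabilities entering each node sum to at most one, two hops take polylogarithmic time and, under the same conjecture, three hops take $m^{1/2\pm o(1)}$. The lower bounds allow any constant approximation factor and any polynomial preprocessing time. The matching algorithms are randomized, with amortized expected times for operation sequences fixed in advance.

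**Index Terms**—Influence estimation, evolving networks, conditional lower bounds, sampling

## 1 Introduction

Applications of information diffusion in online social networks repeatedly need the expected number of users that a set of seed users will reach. The standard tool for this task is reverse influence sampling (RIS) [5]. Since ties and their strengths keep changing, one would also like the estimates to stay current without being recomputed.

Zhu et al. [18] accelerate RIS by treating short-range influence separately. Their 2-hop+ method computes the first hop from a formula and spends its samples on cascades with a live path of two edges. The second hop has a closed form as well [16], and it is the obvious next thing to take out of the sampler. Their analysis, however, concerns a fixed network whose index is built once.

In this paper, we determine what this next step costs in an evolving network. We first show that the ingredients of 2-hop+ itself survive updates at polylogarithmic cost. The 2-hop influence does not, unless the OMv conjecture [9] fails. Its cost is also lower than the $m^{1/2}$ familiar from exact problems on short paths. A seed with many neighbors already has a large influence, so many edges must change before its estimate becomes stale. We quantify this effect from both sides.

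We make the following contributions (see Table 1).

1) We prove OMv-based lower bounds for tracking the 2-hop and 3-hop influence within any constant factor.
2) We match the 2-hop bounds along the entire trade-off between edge and seed updates. We match the 3-hop bound on normalized networks, where the probabilities entering each node sum to at most one.
3) We make the 2-hop+ sampler fully dynamic with logarithmic update time.

**TABLE 1:** Optimal amortized expected times for fixed accuracy and operation sequences fixed in advance. Lower bounds assume OMv. In the last column, $0<\tau<1/2$.

| Hops | Networks | Time per operation | Edge update, if other operations take $\tilde O(m^\tau)$ |
|---|---|---|---|
| 1 | all | $\tilde O(1)$ | $\tilde O(1)$ |
| 2 | normalized | $\tilde O(1)$ | $\tilde O(1)$ |
| 2 | symmetric | $m^{1/4\pm o(1)}$ | $m^{1/2-\tau\pm o(1)}$ |
| 2 | all | $m^{1/3\pm o(1)}$ | $m^{1-2\tau\pm o(1)}$ |
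| 3 | normalized | $m^{1/2\pm o(1)}$ | not studied |

Section 2 defines the problem. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 discusses earlier work and Section 6 closes with open questions. Proofs omitted from the text are in Appendix A.

## 2 Preliminaries

A network is a directed graph $G=(V,E)$ without loops or parallel edges. Under the independent cascade (IC) model [12], each edge $(u,v)$ is *live* independently with probability $p_{u,v}$. The *$h$-hop influence* $\sigma_h(S)$ is the expected number of nodes reachable from the seed set $S$ along at most $h$ live edges. The seeds themselves are counted.

Let $I_v$ be the set of in-neighbors of $v$. The *in-weight* of $v$ is $\sum_{u\in I_v}p_{u,v}$. A network is *normalized* if all in-weights are at most 1. An example is the weighted cascade (WC) model, where $p_{u,v}=1/|I_v|$. A network is *symmetric* if $p_{u,v}=p_{v,u}$ for all $u,v$.

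Put $\pi_u=1$ for $u\in S$ and $\pi_u=1-\prod_{a\in S}(1-p_{a,u})$ otherwise. Paths of at most two edges that enter $v$ from different in-neighbors share no edge. Hence, as in [16],

$$\sigma_2(S)=|S|+\sum_{v\notin S}\Big(1-\prod_{u\in I_v}(1-p_{u,v}\pi_u)\Big).\tag{1}$$

**Example 1.** *Let $a_1,\dots,a_k$ each have an edge of probability $1/2$ to $u$, and let $u$ have edges of probability 1 to three further nodes. Then $\sigma_1(\{a_i\})=1.5$ and $\sigma_2(\{a_i\})=3$. Deleting one edge out of $u$ lowers $\sigma_2(\{a_i\})$ to $2.5$ for all $k$ nodes at once.*

**Trackers.** The set $V$ is fixed, and $m$ bounds both $|V|$ and $|E|$ at all times. A *tracker* supports three operations.

- An *edge update* sets one probability $p_{u,v}$, which includes inserting or deleting the edge. In a symmetric network it sets both directions.
- A *seed update* adds a node to $S$ or removes one.
- A *query* returns an estimate of $\sigma_h(S)$.

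The operations arrive online, but their sequence is fixed independently of the tracker's random choices. We write $t_e,t_s,t_q$ for the amortized expected times of the three operations.

An *$\alpha$-tracker* answers each query within $[\sigma_h(S)/\alpha,\ \alpha\sigma_h(S)]$ with probability at least $2/3$. It may spend $m^{O(1)}$ additional time on preprocessing. An *$(\varepsilon,\delta)$-tracker*, where $0<\varepsilon,\delta<1$, answers each query with relative error at most $\varepsilon$ with probability at least $1-\delta$. Our own trackers start from the empty graph after $\tilde O(m)$ setup time.

The notation $\tilde O$ hides a factor $\varepsilon^{-2}\,\mathrm{polylog}(m/(\varepsilon\delta))$. As in [18], elementary operations on probabilities and draws of random numbers take unit time. We assume the following conjecture in the same machine model.

**OMv Conjecture** ([9])**.** *An algorithm receives a Boolean $N\times N$ matrix $M$ and then $N$ vectors $z$, one at a time. It must output the Boolean product $Mz$ before seeing the next vector. For no constant $\eta>0$ can this be done in total time $O(N^{3-\eta})$ with error probability at most $1/3$.*

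We use a standard consequence, whose short proof is included for completeness.

**Lemma 1** (cf. [9])**.** *Let $X,Y\le m$ be positive integers computable from $m$ in time $m^{O(1)}$, and let $\eta>0$ be a constant. Under OMv, no algorithm can preprocess an $X\times Y$ Boolean matrix in time $m^{O(1)}$ and then compute online products in amortized expected time $O(XYm^{-\eta})$ each, with each output bit correct with probability at least $2/3$.*

## 3 Lower Bounds

### 3.1 Encoding a Matrix in Two Hops

Given an $X\times Y$ matrix $M$, create row nodes $a_1,\dots,a_X$ and column nodes $b_1,\dots,b_Y$. Include the edge $(a_i,b_j)$, with propagation probability $p$, whenever $M_{ij}=1$. Give each column $F$ private *followers*. To represent a vector $z$, connect $b_j$ to all its followers by edges of probability 1 if $z_j=1$, and to none of them otherwise.

If $(Mz)_i=1$, then $\sigma_2(\{a_i\})\ge pF$. Suppose that $\sigma_2(\{a_i\})\le B$ whenever $(Mz)_i=0$, and set

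$$F=\lceil 2\alpha^2B/p\rceil.\tag{2}$$

A correct answer of an $\alpha$-tracker is then at least $2\alpha B$ in the first case and at most $\alpha B$ in the second. So it reveals $(Mz)_i$.

Installing a new vector takes at most $YF$ edge updates. We then make each row the only seed in turn and query. One product therefore costs

$$O\big(YF\,t_e+X(t_s+t_q)\big).\tag{3}$$

The operations depend only on the matrix and the vectors, as our model requires.

### 3.2 Directed and Symmetric Networks

Fix $0<\tau<1/2$, and take $Y=\lceil m^\tau\rceil$ and $X=\lfloor m/(4Y)\rfloor$. Then $XY=\Theta(m)$.

**Directed Networks.** Suppose that in-weights must be at most $m^\lambda$, where $0<\lambda\le1$. The value $\lambda=1$ imposes no restriction. Take $p=1/\lceil Xm^{-\lambda}\rceil$, which respects this bound.

If $(Mz)_i=0$, then $a_i$ reaches only itself and columns, so $B=1+Yp$ is valid. With $g=\min\{\lambda,1-2\tau\}$, equation (2) gives

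$$F=O(Xm^{-\lambda}+Y),\qquad YF=O(m^{1-g}).$$

For large $m$, the network has at most $m$ nodes and at most $m$ edges. The cost (3) becomes $O(m^{1-g}t_e+m^{1-\tau}(t_s+t_q))$.

**Symmetric Networks.** Now make every edge bidirectional. Influence can then return from the columns to the other rows, and we need a smaller $p$ to keep it from masking the followers. Take $p=1/\lceil\sqrt m\,\rceil$.

If $(Mz)_i=0$, no neighbor of $a_i$ is connected to a follower. A union bound over paths gives

$$\sigma_2(\{a_i\})\le1+Yp+XYp^2\le3.$$

Thus $B=3$ and $F=O(\sqrt m)$. There are at most $2XY+2YF\le m/2+o(m)$ edges and $o(m)$ nodes. The cost (3) becomes $O(m^{1/2+\tau}t_e+m^{1-\tau}(t_s+t_q))$.

By Lemma 1, neither cost can be $O(m^{1-\eta})$. We have proved the following.

**Theorem 1.** *Assume OMv, and fix constants $\alpha\ge1$, $0<\tau<1/2$, $0<\lambda\le1$ and $\eta>0$. No $\alpha$-tracker for $\sigma_2$ has $t_s,t_q=O(m^{\tau-\eta})$ together with*

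*(a) $t_e=O(m^{\min\{\lambda,\,1-2\tau\}-\eta})$ on networks with in-weights at most $m^\lambda$, or*

*(b) $t_e=O(m^{1/2-\tau-\eta})$ on symmetric networks.*

Taking $\lambda=1$ and $\tau=1/3$ in (a), and $\tau=1/4$ in (b), gives the exponents $1/3$ and $1/4$.

**Remark.** The case $\lambda=1$ of (a) also holds when all edges have the same constant probability $p$, as in the uniform model of [18]. The signal $pF$ becomes $p^2F$, so $F$ only needs to grow by a constant factor.

### 3.3 Three Hops

A third hop lets all columns share one set of followers. The construction below is the usual reachability reduction of [9], scaled so that the network is normalized.

Take $X=Y=\lfloor\sqrt m/(3\alpha)\rfloor$ and $p=1/X$. Replace the private followers by a hub $c$ with edges of probability 1 to $\lceil4\alpha^2X^2\rceil$ followers. The edge $(b_j,c)$ is present, with probability $1/Y$, exactly when $z_j=1$. For large $m$, this normalized network has at most $m$ nodes and at most $m$ edges.

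For $h\ge3$, we have $\sigma_h(\{a_i\})\le2$ if $(Mz)_i=0$, and $\sigma_h(\{a_i\})\ge4\alpha^2$ otherwise. A product takes $O(\sqrt m)$ operations, so Lemma 1 gives the next theorem.

**Theorem 2.** *Assume OMv, and fix constants $\alpha\ge1$ and $\eta>0$. For any $h\ge3$, no $\alpha$-tracker for $\sigma_h$ on normalized networks has $t_e,t_s,t_q=O(m^{1/2-\eta})$.*

The theorem also holds in the WC model, where only insertions and deletions are specified. Add $X$ dummy rows and use them to raise every column's in-degree to exactly $X$. Each edge into the hub then has probability at least $1/Y$, and the same two bounds apply.

## 4 Matching Algorithms

We use the SkipEdge technique of [18] in the following form. Store a sequence of edges in a balanced tree, with the product of the values $1-p_e$ kept for each subtree. From any position, the next live edge is the first one at which the running product drops below a fresh uniform random number. It is found in logarithmic time, in either direction. Insertions and deletions also take logarithmic time.

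### 4.1 Tracking the 2-hop Influence

#### 4.1.1 Ranked Trials

Our starting point is Cohen's minimum-rank estimator [6, 7]. Give each node $v$ an independent Poisson process of rate 1 on $[0,L]$, where $L$ is chosen below. Each point is a *trial* $i$, with *source* $v$ and *rank* $r_i$ equal to its position. A trial stands for an independent reverse sample of depth two. The trials that reach $S$ form a Poisson process of rate $\sigma_2(S)$, so we only need to track their smallest rank.

The last hop of each trial is stored explicitly. For each edge $(u,v)$, every trial with source $v$ joins a list $T_u$ independently with probability $p_{u,v}$. The first hop is too expensive to store, because one edge into $u$ concerns all of $T_u$.

#### 4.1.2 Eager and Lazy Edges

For its role as a first hop, each edge is labeled *eager* or *lazy*. An eager edge $(a,u)$ is processed when $a$ enters or leaves $S$. A lazy edge $(a,u)$ holds a precomputed answer, which is repaired only when a change to $T_u$ affects it.

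**Eager Edges.** Set $q_u=1$ for $u\in S$. Otherwise set

$$q_u=1-\prod_{a\in S:\ (a,u)\text{ eager}}(1-p_{a,u}).$$

Each entry of $T_u$ has an independent *mark*, uniform in $(0,1)$. Let $y_u$ be the smallest rank of an entry whose mark is at most $q_u$. If $u\in S$, this minimum also includes the trials with source $u$. An empty minimum is $\infty$.

**Lazy Edges.** The label of a lazy edge $e=(a,u)$ includes a *certificate* $\ell_e$ satisfying

$$1\le\ell_e\le\sigma_2(\{a\}).\tag{4}$$

When $a$ is a seed, ranks above $L/\ell_e$ are unlikely to matter. We therefore toss coins of bias $p_e$ along the entries of $T_u$ with rank at most $L/\ell_e$, in increasing order of rank. We store only the rank $x_e$ of the first head, or $\infty$ if there is none.

The structure reports

$$\tilde\rho=\min\Big\{\min_{u\in V}y_u,\ \min_{e=(a,u)\text{ lazy},\ a\in S}x_e\Big\}.\tag{5}$$

Each node keeps the values $x_e$ of its lazy out-edges in a heap, so a seed update never visits those edges individually. Algorithm 1 handles edge updates. In a symmetric network, lines 1–3 are run for both directions before line 4.

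> **Algorithm 1: Set $p_{u,v}$ to $p$**
>
> 1. Remove all trials with source $v$ from $T_u$.
> 2. For each lazy edge $e$ into $u$ whose $x_e$ was a removed rank, resume tossing after that rank and reset $x_e$.
> 3. For each trial $i$ with source $v$, do the following with probability $p$. Insert $i$ into $T_u$ with a fresh mark. Run SkipEdge on the lazy edges $e$ into $u$ with $\min\{x_e,L/\ell_e\}\ge r_i$. Set $x_e\leftarrow r_i$ for each edge selected.
> 4. Re-enter, as a first hop, every edge whose probability or label has changed. A newly entered lazy edge draws $x_e$ from scratch.
> 5. Refresh the affected values $q$ and $y$ and the affected heaps.

We run $\theta=\lceil24\varepsilon^{-2}\ln(4/\delta)\rceil$ independent copies with $L=\ln(4\theta/\delta)$. A query returns $\theta$ divided by the sum of their reports, or 0 if $S=\emptyset$. The cost of Algorithm 1 is governed by

$$\mathrm{load}(u)=\sum_{e\text{ lazy, into }u}\frac{p_e}{\ell_e}.$$

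**Lemma 2.** *Suppose that the labels depend only on the operation sequence and satisfy (4) after each operation. Then the structure is an $(\varepsilon,\delta)$-tracker for $\sigma_2$. A seed update at a node with $k$ eager out-edges takes $\tilde O(1+k)$ time. An update of $(u,v)$ takes $\tilde O(1+\mathrm{load}(u))$ expected time, plus $\tilde O(1)$ per changed label. A query takes $\tilde O(1)$ time.*

If first hops are omitted, so that $q_u$ is the indicator of $u\in S$, the same structure tracks $\sigma_1$ in $\tilde O(1)$ time on every network.

#### 4.1.3 Choosing the Labels

Fix an integer $\Delta\ge1$.

**Directed Networks.** Make the $\Delta$ most probable out-edges of each node eager, or all of them if there are fewer. Break ties in a fixed order. Give each remaining edge $e=(a,u)$ the certificate $\ell_e=\max\{1,\Delta p_e\}$. The eager out-edges of $a$ alone activate at least $\Delta p_e$ nodes in expectation, so (4) holds. An edge update changes $O(1)$ labels.

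Only nodes of out-degree above $\Delta$ have lazy out-edges, and there are at most $m/\Delta$ such nodes. Each contributes at most $1/\Delta$ to $\mathrm{load}(u)$. Hence $\mathrm{load}(u)\le m/\Delta^2$. Since $\ell_e\ge1$, the load is also at most the in-weight of $u$.

**Symmetric Networks.** Here a node with many in-edges also passes influence back along them. This is the effect that weakened the reduction in Section 3.2, and it supplies larger certificates.

**Lemma 3.** *On symmetric networks, labels satisfying (4) can be maintained deterministically so that every node has $O(\Delta\log^2m)$ eager out-edges and load $O((1+\sqrt m/\Delta)\log m)$. An edge update causes $O(1)$ amortized label changes.*

Combining these labelings with Lemma 2 gives the counterpart of Theorem 1.

**Theorem 3.** *For every integer $\Delta\ge1$, there are $(\varepsilon,\delta)$-trackers for $\sigma_2$ with $t_q=\tilde O(1)$, $t_s=\tilde O(\Delta)$ and*

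*(a) $t_e=\tilde O(1+\min\{\mu,\ m/\Delta^2\})$ on networks with in-weights at most $\mu$;*

*(b) $t_e=\tilde O(1+\sqrt m/\Delta)$ on symmetric networks.*

The choice $\Delta=\lceil m^\tau\rceil$ matches Theorem 1 for every $\tau$ and $\lambda$. The choice $\Delta=1$ gives polylogarithmic time on normalized networks.

**Comparison with Previous Work.** The dynamic indices of [13, 17] store reverse samples explicitly and repair them after an update. Consider a network consisting of an edge $(a,u)$ and edges from $u$ to $m-2$ followers, all of probability 1. Inserting or deleting $(a,u)$ changes almost every sample. An index of uniform samples that also serves seeds of constant influence holds $\Omega(m)$ of them. This network is normalized, so Theorem 3 handles the same update in $\tilde O(1)$ time.

### 4.2 Three Hops with Bounded In-Weights

Exact computation of $\sigma_3$ is #P-hard in general [15]. With bounded in-weights, however, $\sigma_3(S)$ is within a constant factor of the total weight of the walks of at most three edges from $S$. We maintain a sampler for these walks by the standard split into high-degree and low-degree nodes [2, 10]. We then correct for overlaps by the method of Karp, Luby and Madras [11].

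**Theorem 4.** *On networks whose in-weights are bounded by a constant, there is an $(\varepsilon,\delta)$-tracker for $\sigma_3$ with $t_e,t_s=\tilde O(\sqrt m)$ and $t_q=\tilde O(1)$.*

**Remark.** In the WC model, one insertion or deletion rescales all edges into a node. It suffices to refresh those probabilities when the in-degree has drifted by a factor of $1+\varepsilon$. This costs $O(1/\varepsilon)$ amortized edge updates and keeps the in-weights bounded. It changes $\sigma_h$ by a factor of at most $(1+\varepsilon)^h$. Indeed, if each live edge is retained with probability at least $1/(1+\varepsilon)$, a path of at most $h$ edges survives with probability at least $(1+\varepsilon)^{-h}$.

### 4.3 A Dynamic 2-hop+ Sampler

The reverse reachable (RR) set of a source $v$ consists of the nodes with a live path to $v$. Call $u\in I_v$ *productive* for $v$ if $(u,v)$ is live and $u$ has a live in-edge. The 2-hop+ sampler draws the RR set of a uniform source, conditioned on the source having a productive in-neighbor. Its normalizing constant is

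$$\kappa=\sum_v\Pr[v\text{ has a productive in-neighbor}].$$

The tables of [18] are costly to update, because changing one edge into $u$ alters entries at every out-neighbor of $u$. Rejection sampling in the manner of [11] avoids them. Let $\gamma_u$ be the probability that $u$ has a live in-edge, and let $\Gamma=\sum_u\gamma_u\sum_vp_{u,v}$.

1) Propose an edge $(u,v)$ with probability $\gamma_up_{u,v}/\Gamma$, and declare $u$ productive for $v$.
2) Starting just before $u$, scan the in-edges of $v$ *backwards* with SkipEdge. Each live edge $(u',v)$ found makes $u'$ productive with probability $\gamma_{u'}$. As soon as this happens, reject and restart.
3) If the scan ends without rejection, complete the RR set conditionally on what has been revealed.

Scanning backwards ensures that all rejected proposals together cost no more, in expectation and up to a constant factor, than the accepted sample.

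**Theorem 5.** *This sampler supports edge updates in $O(\log m)$ time. Whenever $\kappa>0$, it returns an RR set $R$ with exactly the 2-hop+ distribution. Its expected time is $O(\log m)$ times the expected number of live edges entering nodes of $R$.*

A proposal is accepted with probability $\kappa/\Gamma$. The estimator of [18] therefore stays unbiased if $\kappa$ is replaced by $\Gamma$ and rejected proposals count as misses.

## 5 Related Work

The IC model was formalized for influence maximization by Kempe et al. [12], and RIS is due to Borgs et al. [5]. Tang et al. [16] used closed forms for the first two hops. Zhu et al. [18] combined the first hop with conditional sampling, which prompted our question. Minimum-rank sketches were introduced by Cohen [6] and applied to influence in [7]. What we add to them is the implicit first hop, with the certificates that bound its repair cost.

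For evolving networks, Ohsaka et al. [13] and Yang et al. [17] maintain collections of reverse samples. Peng [14] gives algorithms and conditional lower bounds for maintaining a near-optimal seed set, whereas we evaluate a given one. Becchetti et al. [3] approximate 2-hop neighborhoods in graphs without probabilities under insertions, also by propagating changes lazily. We allow deletions, arbitrary probabilities and changing seed sets.

The closest lower bounds concern exact answers. Abboud and Vassilevska Williams [1] show conditional hardness for maintaining a union of selected sets, which already applies to the exact 1-hop influence. Henzinger et al. [9] and Berkholz et al. [4] derive bounds for short paths and conjunctive queries from OMv, and our row-and-column encoding is theirs. Those reductions switch a column with a single update, which need not change the 2-hop influence by a noticeable fraction. Section 3 pays for the necessary amplification, and Theorem 3 shows that, under OMv, this loss cannot be avoided.

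## 6 Conclusion

The sampler of 2-hop+ and an estimate of its first hop remain cheap in an evolving network. Under OMv, the second hop has update exponent $1/3$ in general and $1/4$ on symmetric networks. On normalized networks the barrier appears one hop later, with exponent $1/2$.

Two questions remain open. For three hops with unbounded in-weights, we have the lower bound of Theorem 2 but no matching algorithm. We also do not know whether the times of Theorem 3 are attainable when updates may depend on earlier answers.

## Appendix A: Missing Proofs

*Proof of Lemma 1.* Suppose that such an algorithm exists, with preprocessing time $O(m^c)$ for some $c\ge1$. Given an $N\times N$ matrix, set $m=\lfloor N^{1/(2c)}\rfloor$. Pad the matrix with zeros and cut it into $O(N^2/(XY))$ blocks of size $X\times Y$. Run $O(\log N)$ independent copies on each block, take majorities, and combine the block products by OR.

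All output bits are correct with probability at least $0.9$. The expected total time is $O((N^2m^c+N^3m^{-\eta})\log N)$, which is $O(N^{3-\eta'})$ for a constant $\eta'>0$. Stopping at ten times this bound adds at most $0.1$ to the error probability. This contradicts OMv. □

*Proof of Lemma 2.* **Distribution of the state.** We claim that after each operation the lists and marks have the distribution given in Section 4.1. Moreover, conditionally on them, the values $x_e$ are independent, and each is distributed as the rank of the first head in its sequence of tosses.

We use induction on the operations. The claim about lists and marks holds because the operation sequence is fixed in advance and lines 1 and 3 redraw exactly the entries belonging to the updated edge. For the values $x_e$, there are three cases.

- When entries are removed, a first head at a surviving entry remains the first head, and $x_e=\infty$ remains correct. If the first head is removed, its position gave no information about later tosses, so line 2 continues correctly.
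- When an entry is inserted, its toss matters exactly when its rank is at most $\min\{x_e,L/\ell_e\}$. Line 3 makes precisely these tosses, independently.
- An edge entered in line 4 draws its value directly.

This proves the claim. At any fixed query, we may thus regard the values $x_e$ as derived from a complete family of independent coins, one for each lazy edge $(a,u)$ and entry of $T_u$.

**Accuracy.** Let $S\ne\emptyset$ and $\sigma=\sigma_2(S)\ge1$. Call a trial $i$ *successful* if its source is a seed, or if there is a node $u$ with $i\in T_u$ for which one of the following holds:

- the mark of this entry is at most $q_u$;
- some lazy edge $(a,u)$ with $a\in S$ has a head at this entry.

Given $i\in T_u$, one of these two events occurs with probability $\pi_u$, independently for different $u$. So a trial with source $v\notin S$ succeeds with probability $1-\prod_{u\in I_v}(1-p_{u,v}\pi_u)$, and different trials are independent.

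For the analysis, extend the trials to all ranks in $[0,\infty)$. Independent thinning and superposition preserve Poisson processes [8]. By (1), the successful ranks therefore form a Poisson process of rate $\sigma$. Their minimum $\rho$ is exponential with rate $\sigma$.

Every finite value in (5) is a successful rank, so $\tilde\rho\ge\rho$. Suppose that $\rho\le L/\sigma$. Then $\rho\le L$. By (4) and monotonicity of $\sigma_2$, also $\rho\le L/\ell_e$ for every lazy edge $e$ leaving a seed. No cutoff hides the first successful trial, so $\tilde\rho=\rho$. Hence $\Pr[\tilde\rho\ne\rho]\le e^{-L}=\delta/(4\theta)$.

Let $H$ be $\sigma$ times the sum of the values $\rho$ over the $\theta$ copies. It is a sum of $\theta$ independent standard exponentials. The Chernoff bound gives

$$\Pr\big[|H-\theta|>\varepsilon\theta/2\big]\le2e^{-\theta\varepsilon^2/24}\le\delta/2.$$

Outside these failure events, the answer $\sigma\theta/H$ has relative error at most $\varepsilon$.

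Finally, we abandon a copy at setup if it has more than $4\theta|V|L/\delta$ trials. By Markov's inequality, this happens to some copy with probability at most $\delta/4$. The total failure probability is at most $\delta$, and all trees below have depth $O(\log(m/(\varepsilon\delta)))$.

**Time.** Each copy keeps the following structures.

- Two trees for each $T_u$. One is sorted by mark and stores subtree minima of ranks, which gives $y_u$. The other is sorted by rank and stores subtree sizes, so that a run of tosses with bias $p_e$ is one geometric jump.
- A product tree over the eager edges from seeds into each node $u$, which gives $q_u$.
- A SkipEdge tree over the lazy edges into each node, sorted by $\min\{x_e,L/\ell_e\}$. The edges needed in line 2 are found by their keys, and those needed in line 3 form a suffix.
- The heap of values $x_e$ at each tail node, and a global heap for (5).

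A label change or a change of one $x_e$ takes $O(1)$ tree operations. A seed update takes $O(1+k)$.

In an update of $(u,v)$, the node $v$ has $L$ trials in expectation. Fix a lazy edge $e$ into $u$. In expectation, $L/\ell_e$ of these trials have rank at most $L/\ell_e$. Given the lists, each of them is the current first head of $e$ with probability at most $p_e$. Each is selected for $e$ in line 3 with probability at most $p_e$. So $x_e$ changes at most $2Lp_e/\ell_e$ times in expectation. Summing over $e$ gives $O(L(1+\mathrm{load}(u)))$ expected tree operations per copy. □

*Proof of Lemma 3.* For $0\le j\le\lceil\log_2m\rceil$, say that an edge has *type* $j$ if $2^{-j-1}<p_e\le2^{-j}$. Edges of smaller probability are lazy with certificate 1. Together they add at most 1 to any load.

Let $d_{u,j}$ be the number of type-$j$ edges into $u$. By symmetry, this is also the number of type-$j$ edges out of $u$. Maintain a power of two $D_{u,j}$, initially 1. Double it when $d_{u,j}>2D_{u,j}$. Halve it when $d_{u,j}<D_{u,j}/2$ and $D_{u,j}>1$. Then $D_{u,j}/2\le d_{u,j}\le2D_{u,j}$ whenever $d_{u,j}>0$.

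The *class* of a type-$j$ edge $(a,u)$ is the pair $(j,D_{u,j})$. There are $O(\log^2m)$ classes. Each node keeps $\Delta$ of its out-edges in each class eager, or all of them if there are fewer. Writing $s=2^{-j}$, the remaining edges of class $(j,D)$ are lazy with

$$\ell_e=\max\Big\{1,\ \frac D{16}\min\{1,\Delta s^2\}\Big\}.$$

Adding an edge to a class or removing one changes $O(1)$ labels. A change of $D_{u,j}$ moves $O(D_{u,j})$ edges between classes, and it follows $\Omega(D_{u,j})$ updates to $d_{u,j}$ since the previous change. This gives the amortized bound.

**Validity.** Suppose that $a$ has a lazy out-edge of class $(j,D)$. Then it has eager edges of this class to nodes $u_1,\dots,u_\Delta$. Let $k_w\le\Delta$ be the number of these nodes that have a type-$j$ edge to $w$. Then $\sum_wk_w\ge\Delta D/2$.

For $w\ne a$, there are $k_w$ edge-disjoint paths of two edges from $a$ to $w$, each live with probability at least $s^2/4$. So $w$ is reached within two hops with probability at least

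$$1-(1-s^2/4)^{k_w}\ \ge\ \tfrac12\min\{1,k_ws^2/4\}\ \ge\ \frac{k_w}{8\Delta}\min\{1,\Delta s^2\}.$$

The last bound also holds for $w=a$, which is always reached. Summing over $w$ proves (4).

**Load.** Fix $u$ and $j$, and write $D=D_{u,j}$. Every tail of a lazy type-$j$ edge has out-degree above $\Delta$. So at most $\min\{2D,m/\Delta\}$ such edges enter $u$.

If $\Delta s^2\ge1$, they contribute at most $2Ds/(D/16)\le32$ to the load. Otherwise, the two terms in the definition of $\ell_e$ bound their contribution by

$$\min\Big\{\frac{ms}{\Delta},\ \frac{32}{\Delta s}\Big\}\le\frac{\sqrt{32m}}{\Delta}.$$

Summing over $j$ finishes the proof. □

*Proof of Theorem 4.* **Sampling walks.** For bookkeeping, add a loop of weight $p_{u,u}=1$ at every node. Put $\nu_c=\sum_vp_{c,v}$. Give a quadruple $(a,b,c,v)$ with $a\in S$ the weight $p_{a,b}p_{b,c}p_{c,v}$, and let $Z$ be the total weight.

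Nodes start *light*. A node becomes *heavy* when its total degree exceeds $2\sqrt m$, and light again when its degree falls below $\sqrt m$. There are $O(\sqrt m)$ heavy nodes. With $W_{a,c}=\sum_{b\text{ light}}p_{a,b}p_{b,c}$, we have

$$\begin{aligned}Z={}&\sum_{b\text{ heavy}}\Big(\sum_{a\in S}p_{a,b}\Big)\Big(\sum_cp_{b,c}\nu_c\Big)+\sum_{b\text{ light}}\Big(\sum_{a\in S\text{ light}}p_{a,b}\Big)\Big(\sum_{c\text{ light}}p_{b,c}\nu_c\Big)\\&+\sum_{a\in S\text{ heavy}}\Big(\sum_cW_{a,c}\nu_c\Big)+\sum_{c\text{ heavy}}\Big(\sum_{a\in S\text{ light}}W_{a,c}\Big)\nu_c.\end{aligned}$$

Store each sum, including each $W_{a,c}$ and $\nu_c$, in a balanced tree over its nonzero terms. The inner sum of the third part is kept for every heavy $a$, whether or not it is a seed.

A seed update at a node, or a change of its value $\nu$, affects $O(1)$ terms per heavy node. If the node is light, it also affects $O(1)$ terms per neighbor. A change of $p_{u,v}$ alters $\nu_u$ and $O(1)$ terms of the first two parts. It also alters $O(\sqrt m)$ values $W_{a,c}$, each of which occurs in $O(1)$ terms. So each update takes $O(\sqrt m)$ tree operations.

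To change a node's status, delete its $O(\sqrt m)$ edges and its loop, and then reinsert them. This cost is amortized over the $\Omega(\sqrt m)$ updates at the node since its last change. Descending the trees, independently in the factors of each product, samples a quadruple proportionally to its weight in $O(\log m)$ time.

**Estimation.** Let $S\neq\emptyset$, and let $\mu$ bound the in-weights of the original network. Sample a quadruple and drop its loop steps. This leaves a walk with $k\le3$ edges from $S$ to some node $v$, and each such walk arises from $\binom3k$ quadruples.

If the walk repeats a node, set $Q=0$. Otherwise, condition on its edges being live. Enumerate backwards from $v$ all simple live paths of at most three edges, revealing each node's live in-edges once by SkipEdge. Let $K\ge1$ be the number of these paths that start in $S$, and set $Q=1/\big(\binom3kK\big)$.

For each outcome of the edges and each reached node $v$, the values $1/K$ sum to 1 over the live paths counted. Hence $Z\cdot\mathbb E[Q]=\sigma_3(S)$.

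Conditioning on a simple path raises each in-weight by at most 1. The expected number of enumerated paths is therefore at most $C=\sum_{k=0}^3(\mu+1)^k$, and a sample takes $O(\log m)$ expected time. Let $Z_0$ be the total weight of the simple paths of at most three edges from $S$. Jensen's inequality gives $\sigma_3(S)\ge Z_0/C$.

A non-simple walk of at most three edges consists of a simple path of at most one edge, with one closed walk of length two or three inserted at one of its nodes. The closed walks of length $k$ at a given node have total weight at most $\mu^k$. Thus

$$Z\le3(1+2\mu^2+2\mu^3)Z_0,$$

and so $\mathbb E[Q]=\Omega(1)$. Since $0\le Q\le1$, the Chernoff bound shows that $Z$ times the mean of $O(\varepsilon^{-2}\ln(2/\delta))$ samples is an $(\varepsilon,\delta)$-estimate. □

*Proof of Theorem 5.* Keep a SkipEdge tree over each node's in-edges, whose root gives $\gamma_u$. Also keep a sum tree over each node's out-edges, and a global sum tree over the values $\gamma_u\sum_vp_{u,v}$. An update or a proposal then takes $O(\log m)$ time.

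Distinct in-neighbors $u$ of $v$ are productive independently, with probabilities $\gamma_up_{u,v}$. View a proposal as drawing $(u,v)$ and then an outcome $\omega$ of all edges, conditioned on $u$ being productive for $v$. Each triple $(u,v,\omega)$ in which $u$ is productive has probability $\Pr[\omega]/\Gamma$.

The triple is accepted exactly when $u$ is the first productive in-neighbor of $v$. So each pair $(v,\omega)$ with a productive in-neighbor is accepted with probability $\Pr[\omega]/\Gamma$. This is proportional to the 2-hop+ distribution, and the total acceptance probability is $\kappa/\Gamma$.

Fix such a pair, and let $d(v,\omega)$ be the number of live edges into $v$. Each backward scan stops at the preceding productive in-neighbor. The scans started from different productive in-neighbors therefore cover disjoint stretches, and together take $O(d(v,\omega))$ tree operations. By Wald's identity, the expected number of tree operations up to acceptance is

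$$\frac\Gamma\kappa\cdot O\Big(\sum_{(v,\omega)}\frac{\Pr[\omega]}\Gamma\,d(v,\omega)\Big),$$

where the sum is over these pairs. Up to a constant factor, this is the expected number of live edges into the source of the returned sample.

Completing the sample takes $O(1)$ tree operations per node of $R$ and per live edge entering such a node. There are at least $\max\{1,|R|-1\}$ such edges, so the stated bound follows. □
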